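# How Far Can the Recourse Bound of a Partial Route Be Raised? Approximation and Hardness for Log-Concave Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial-route inequalities for the vehicle routing problem with stochastic demands bound the cost of recourse by merging each unstructured vertex set into one customer. This paper studies the strongest bound that could be used instead: the least expected cost of classical recourse over all compatible routes. Demands are independent, and their expected total fits in the vehicle. When they are log-concave, sorting the customers yields a valid bound that closes at least a fraction $1/e$ of the gap between the two bounds, and the constant in this construction cannot be increased. If, in addition, at most one failure can occur, the strongest bound admits a polynomial-time approximation scheme, given access to failure probabilities. With repeated failures the scheme loses a further factor, which tends to one exponentially in the ratio of the capacity to the standard deviation of the load. Three limits are also proved. Exact computation is NP-hard for log-concave demands. A single two-point demand makes approximation NP-hard even within an exponential factor. Retaining short chains inside an unstructured set makes it strongly NP-hard to find the best compatible route, even for identical exponential demands.

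**Keywords:** Stochastic vehicle routing, integer L-shaped algorithm, general partial routes, log-concave distributions, approximation scheme.

## 1. Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before the quantities to be collected are known. A *failure* occurs when a vehicle cannot load the demand of a customer. Under the classical recourse policy the vehicle then makes a round trip to the depot. The planned routes must minimize the sum of the travel cost and the expected cost of these trips.

Integer L-shaped algorithms for the VRPSD rely on lower bounding functionals, many of which are built on *partial routes*. These were introduced by Hjorring and Holt [5] and extended to several vehicles by Laporte et al. [10]. Jabali et al. [7] generalized them to arbitrary alternations of chains and unstructured vertex sets (UVSs). Hoogendoorn and Spliet [6] corrected and strengthened the resulting inequalities, and Ota and Fukasawa [13] adapted them to demand scenarios.

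Such an inequality combines a functional, which recognizes the compatible routes, with a lower bound on their cost of recourse. In [7] the bound is obtained by replacing each UVS with one customer placed at the smallest distance from the depot. We ask how far this bound can be raised.

The closest earlier result is due to Parada et al. [14], who build on Kreimer and Dror [9]. They show that visiting a set of customers from farthest to nearest minimizes the cost of recourse under a monotonicity condition. They verify this condition for Poisson demands, and for certain normal, binomial, Erlang and negative binomial demands that share a parameter. Legault et al. [11] identify superadditivity as the property underlying the associated formulation. When monotonicity fails, the sorted order need not give a valid bound.

We make three contributions, all for independent demands whose expected total does not exceed the capacity.

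1. For arbitrary log-concave demands, we show that monotonicity holds up to the sharp factor $e$. This turns the sorted order into a valid bound (Propositions 3.2 and 5.1).
2. For the same demands, we show that some order minimizing the cost of the first failure is V-shaped in the distance to the depot, and we derive an approximation scheme (Propositions 4.1 and 4.3). The loss due to further failures is bounded explicitly.
3. We prove that, unless P = NP, the scheme can neither be made exact nor be extended to general distributions. We also prove that exact optimization becomes strongly NP-hard once a UVS retains its chains (Propositions 5.2 and 5.3).

Section 2 introduces the model. The sorted bound is derived in Section 3 and the approximation scheme in Section 4. Section 5 establishes the limits, and conclusions follow in Section 6.

## 2. Model and preliminaries

We define the strongest bound in Section 2.1 and decompose it in Section 2.2. Section 2.3 collects the required facts on log-concavity.

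### 2.1 Partial routes and their bounds

Vehicles have capacity $D$. Customer $i$ has a non-negative demand $\xi_i$ with mean $\mu_i>0$ and standard deviation $\sigma_i$, and demands are independent. A failure at $i$ costs $d_i\ge0$, twice its distance to the depot. For a customer set $S$, let $\xi(S)$ be the total demand, with mean $\mu(S)$ and standard deviation $\sigma(S)$. Define

$$F_l(S)=\Pr(\xi(S)>lD),\qquad F(S)=\sum_{l\ge1}F_l(S).$$

We write $S+i$ for $S\cup\{i\}$. If $i$ is preceded on an oriented route by the set $S$, its expected number of failures is $F(S+i)-F(S)$. The expected cost of recourse is the sum of these numbers weighted by the $d_i$.

We represent a general partial route $h$ by an ordered partition of its customer set $R$ into *blocks*. Each chain customer is a block, and so is each UVS. An oriented route on $R$ is *compatible* with $h$ if it visits the blocks one after another, in the given order or in reverse. As in [7, 10], we require

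$$\mu(R)\le D. \tag{1}$$

We also assume $\sigma(R)>0$, since otherwise no failure occurs.

**Definition 2.1.** The *strongest bound* $P_h^*$ is the least expected cost of recourse of a compatible route.

Let $P_h$ denote the aggregated bound of [7]. It is the value obtained when each $d_i$ is replaced by the smallest failure cost in its block. Any number between $P_h$ and $P_h^*$ may replace $P_h$ in a partial-route inequality. No larger number bounds the recourse of all compatible routes.

### 2.2 Decomposition by blocks

Fix an orientation and a block $U$, and let $B$ be the union of the preceding blocks. The cost incurred in $U$ depends only on the order $\pi$ of $U$, so the blocks can be optimized separately.

Number the customers of $U$ from $1$ to $u$ so that $d_1\ge\dots\ge d_u$. Put $A_k=\{1,\dots,k\}$ and $\omega_k=d_k-d_{k+1}$, with $d_{u+1}=0$. If $M_\pi(A)$ is the expected number of failures at the customers of $A$, the cost of the block is

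$$C(\pi)=\sum_{k=1}^{u}\omega_kM_\pi(A_k). \tag{2}$$

The term $k=u$ does not depend on $\pi$, and it is the only term retained by $P_h$.

We call $\pi_0=(1,\dots,u)$ the *sorted order*. Let $P_h^s$ be the cost obtained by sorting every block and choosing the better orientation. Then $P_h\le P_h^*\le P_h^s$.

### 2.3 Log-concave demands

A random variable is *log-concave* if it is constant or has a log-concave density. Examples are uniform, triangular, exponential and truncated normal variables. Densities are taken to be right-continuous. All demands in Sections 2.3, 3 and 4 are log-concave.

For variables $X,Y$ with densities $f,g$, we write $X\preceq Y$ if $f(t)g(s)\le f(s)g(t)$ whenever $s<t$. This is the likelihood ratio order. If either variable is constant, $X\preceq Y$ means $X\le Y$ almost surely. We use the following known facts.

* **(F1)** Sums of independent log-concave variables are log-concave, and so are their survival functions [15].
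* **(F2)** If $X$ has a log-concave density $f$ and standard deviation $s$, then $\Pr(X\le EX)\ge1/e$ and $\sup f\le1/s$ [12]. Moreover, $\sup f\le e f(EX)$ [4].
* **(F3)** The standard deviation of a non-negative log-concave variable is at most its mean [1].
* **(F4)** The order $\preceq$ is transitive and implies stochastic dominance. It is preserved when the same independent log-concave variable is added to both sides [16, Section 1.C].

Let $\hat\xi_i$ be an independent variable with density $\Pr(\xi_i>t)/\mu_i$ on $t\ge0$. By (F1) it is log-concave, and $0\preceq\hat\xi_i\preceq\xi_i$. In particular, $E\hat\xi_i\le\mu_i$. For $i\notin S$, let $f_{S,i}$ be the density of $\xi(S)+\hat\xi_i$. Conditioning on $\xi(S)$ gives

$$\Pr\big(\xi(S)\le t<\xi(S)+\xi_i\big)=\mu_if_{S,i}(t). \tag{3}$$

For $j\notin S+i$, let $w$ be the density of $\xi(S)+\hat\xi_i+\hat\xi_j$. The same argument gives $\mu_jw(t)=\int_{-\infty}^t(f_{S,i}-f_{S+j,i})$. Writing $w'$ for the right derivative, we obtain

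$$F_l(S+i+j)-F_l(S+i)-F_l(S+j)+F_l(S)=-\mu_i\mu_j\,w'(lD). \tag{4}$$

A variable is *rising at $t$* if its density has a positive right derivative at $t$.

**Lemma 2.2.** *Let $X\preceq Y$ have log-concave densities, with $EY\le t$. If $X$ is rising at $t$, then so is $Y$.*

*Proof.* Both supports contain points below $t$, because $EX\le EY\le t$. Both contain points above $t$, because $X$ is rising and $Y$ dominates $X$. The densities $f$ and $g$ are therefore positive near $t$, where $g/f$ is non-decreasing. Hence $(\log g)'(t)\ge(\log f)'(t)>0$. □

## 3. A bound obtained by sorting

We prove a density inequality in Section 3.1 and apply it to partial routes in Section 3.2.

### 3.1 A density inequality

When $Y$ is the constant $t-EX$, the following lemma is the inequality of Fradelizi [4] recalled in (F2). We show that the same constant suffices for a random shift.

**Lemma 3.1.** *Let $X$ have a log-concave density $f$, let $Y\ge0$ be log-concave, and let $t\ge EX+EY$. Then $Ef(t-Y)\ge f(t)/e$.*

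*Proof.* Assume $f(t)>0$, and put $g(y)=f(t-y)/f(t)$ for $y\ge0$. The barycenter of $g$ is $E[t-X\mid X\le t]$, which is positive and at least $EY$. After rescaling we may assume

$$g(0)=1,\qquad \int_0^\infty(y-1)g(y)\,dy=0,\qquad EY\le1.$$

If $g(1)\ge1$, then $g\ge1$ on $[0,1]$, and (F2) gives $Eg(Y)\ge\Pr(Y\le EY)\ge1/e$.

Otherwise write $g(1)=e^{-\lambda}$ with $\lambda>0$. By log-concavity, $g(y)\ge e^{-\lambda y}$ on $[0,1]$, and the reverse inequality holds for $y\ge1$. Thus

$$(y-1)g(y)\le(y-1)e^{-\lambda y}\qquad(y\ge0). \tag{5}$$

Integration gives $0\le(1-\lambda)/\lambda^2$, so $\lambda\le1$. We claim that

$$g(y)\ge e^{-y}\qquad(0\le y<2). \tag{6}$$

If $\lambda=1$, then (5) is an equality almost everywhere, and (6) follows.

Let $\lambda<1$, and suppose that (6) fails at $y_0$. Then $1<y_0<2$, and $\log g(y)\le(y/y_0)\log g(y_0)$ for $y\ge y_0$. The point $(2,-2)$ therefore lies outside the closure of the region below the concave function $\log g$. Consequently, for some real $k$,

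$$\log g(y)\le-2-k(y-2)\qquad(y\ge0).$$

Taking $y=1$ gives $k\ge2-\lambda>1$. This line meets the line $-\lambda y$ at a point $a\in[1,2)$ satisfying $k(2-a)=2-\lambda a$. Using (5) on $[0,a]$ and the line beyond $a$, and multiplying by $e^{\lambda a}$, we obtain

$$
\begin{aligned}
0&\le\int_0^a(y-1)e^{\lambda(a-y)}dy+\int_a^\infty(y-1)e^{-k(y-a)}dy\\
&=\frac{(1-\lambda)(e^{\lambda a}-1)}{\lambda^2}-\frac a\lambda+\frac{a-1}{k}+\frac1{k^2}.
\end{aligned}
$$

Since $e^x-1\le2x/(2-x)$ for $0\le x<2$, the first two terms sum to at most $-a(2-a)/(2-\lambda a)=-a/k$. The total is thus at most $1/k^2-1/k<0$. This contradiction proves (6).

Finally, $e^{-y}\ge(2-y)/e$ by convexity. Hence $g(y)\ge(2-y)/e$ for all $y\ge0$, and $Eg(Y)\ge(2-EY)/e\ge1/e$. □

### 3.2 The bound

**Proposition 3.2.** *For independent log-concave demands satisfying (1),*

$$P_h+\frac1e\,(P_h^s-P_h)\le P_h^*. \tag{7}$$

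*The left-hand side is therefore a valid bound that closes at least a fraction $1/e$ of the gap $P_h^*-P_h$.*

*Proof.* Let $S\subseteq S'\subseteq R\setminus\{i\}$. Apply Lemma 3.1 with $X=\xi(S)+\hat\xi_i$, $Y=\xi(S'\setminus S)$ and $t=lD$. Using (3) and summing over $l$ yields

$$F(S'+i)-F(S')\ge\frac1e\big(F(S+i)-F(S)\big). \tag{8}$$

Now consider an order $\pi$ of a block and a customer $i\in A_k$. Let $S'$ be the set of all its predecessors, and let $S=S'\cap(B\cup A_k)$. When (8) is summed over $i\in A_k$, the right-hand side telescopes:

$$M_\pi(A_k)\ge\frac1e\big(F(B\cup A_k)-F(B)\big)=\frac1eM_{\pi_0}(A_k).$$

By (2), $C(\pi)$ is at least $C(\pi_0)/e$ plus $(1-1/e)$ times the term $k=u$. Summing over the blocks shows that every compatible route costs at least $P_h^s/e+(1-1/e)P_h$. The last assertion follows from $P_h^s\ge P_h^*$. □

The factor is needed only if the total demand has a mode above the capacity.

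**Proposition 3.3.** *Under the same assumptions, $P_h^*=P_h^s$ if the density of $\xi(R)$ is non-increasing on $[D,\infty)$. This holds whenever $D\ge\mu(R)+\sqrt3\,\sigma(R)$.*

*Proof.* By (F4), $\xi(S)+\hat\xi_i+\hat\xi_j\preceq\xi(R)$. By Lemma 2.2, the former variable is not rising at any $lD$, so (4) is non-negative. Thus (8), and with it (7), holds without the factor $1/e$. The last assertion follows from the theorem of Johnson and Rogers [8]: every mode of a unimodal distribution lies within $\sqrt3$ standard deviations of the mean. □

**Remark 3.4.** The density condition always holds for the normal demands truncated at zero that are used in [7]. Let $p_i$ be the density obtained by truncating $\mathcal N(\nu_i,s_i^2)$. For $y\ge0$ the function

$$\tau_i(y)=\frac{E[\xi_i-\mu_i;\ \xi_i>y]}{p_i(y)}=s_i^2-(\mu_i-\nu_i)\frac{\Pr(\xi_i>y)}{p_i(y)}$$

is non-decreasing by (F1). If $\varphi$ is the density of $\xi(R)$, conditioning on the other demands gives

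$$E[\xi(R)-\mu(R);\ \xi(R)>x]=\varphi(x)\,E\Big[\sum_i\tau_i(\xi_i)\,\Big|\,\xi(R)=x\Big].$$

The left-hand side is positive and non-increasing for $x\ge\mu(R)$. Efron [2] proved that, for independent log-concave variables, the conditional mean of a non-decreasing function given their sum is non-decreasing. Hence $\varphi$ is non-increasing beyond $\mu(R)$.

## 4. An approximation scheme

We first count only the first failure of the route. Fix a block $U$, and let $C_1(\pi)$ be the cost (2) with $F_1$ in place of $F$. Put $G(S)=F_1(B\cup S)$ for $S\subseteq U$, and $\sigma=\sigma(B\cup U)$. We assume $\sigma>0$, since otherwise the block costs nothing.

Section 4.1 describes an optimal order. Section 4.2 shows that small customers are nearly interchangeable, and Section 4.3 presents the algorithm.

### 4.1 V-shaped orders

For $T\subseteq U$, let $\pi_T$ visit $U\setminus T$ by increasing index and then $T$ by decreasing index. The vehicle thus approaches the depot and then moves away from it. Orders of this shape are familiar in scheduling (Eilon and Chowdhury [3]).

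**Proposition 4.1.** *For independent log-concave demands satisfying (1), some order $\pi_T$ minimizes $C_1$ and has the following property: the first failure occurs at each $i\in T$ with probability at least $\mu_i/(60\sigma)$.*

*Proof.* There are finitely many orders, and the property does not involve the costs. By a limiting argument we may therefore assume $d_1>\dots>d_u$.

Take an optimal order $\pi$ with the fewest inversions. If it has none, let $T=\emptyset$. Otherwise let $S_j$ consist of $B$ and the first $j$ customers of $\pi$, and define

$$V_j=\xi(S_{j-1})+\hat\xi_{\pi_j},\qquad W_j=V_j+\hat\xi_{\pi_{j+1}}.$$

These variables have means at most $D$, and (F4) gives $W_j\preceq V_{j+1}\preceq W_{j+1}$. Let $w_j$ be the density of $W_j$. By (4), exchanging $\pi_j$ and $\pi_{j+1}$ changes $C_1$ by

$$(d_{\pi_{j+1}}-d_{\pi_j})\,\mu_{\pi_j}\mu_{\pi_{j+1}}\,w_j'(D). \tag{9}$$

Let $r$ be the first index with $\pi_r>\pi_{r+1}$. This exchange removes an inversion, so it strictly increases the cost. Hence $W_r$ is rising at $D$. By Lemma 2.2, so are all $V_j$ and $W_j$ with $j>r$. Optimality and (9) then give $\pi_j>\pi_{j+1}$ for all $j\ge r$. Thus $\pi=\pi_T$ with $T=\{\pi_{r+1},\dots,\pi_u\}$.

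Let $i=\pi_j\in T$ and $X=\xi(S_{j-1})$. The density $f$ of $V_j$ is non-decreasing up to $D$. Put $t=EX+\mu_i/2\le D$. Chebyshev's inequality, (3) and (F2) give

$$1-\frac{8\sigma^2}{\mu_i^2}\le\Pr(X\le t<X+\xi_i)\le\mu_if(D)\le\Pr(X+\xi_i>D)\le1-\frac1e.$$

Therefore $\mu_i^2\le8e\sigma^2$. By (F3), the standard deviation $s$ of $V_j$ satisfies $s^2\le\sigma^2+\mu_i^2<25\sigma^2$. The interval $[EV_j-3s,\,EV_j]$ has probability at least $1/e-1/9>1/4$, and $f\le f(D)$ on it. Hence $f(D)\ge1/(12s)\ge1/(60\sigma)$, and (3) completes the proof. □

### 4.2 Sensitivity of the failure probability

**Lemma 4.2.** *For all $S,S'\subseteq U$,*

$$|G(S)-G(S')|\le\frac8\sigma\Big(|\mu(S)-\mu(S')|+2\sigma(S\triangle S')\Big).$$

*Proof.* Rescale so that $\sigma=1$. We may assume $\sigma(S\triangle S')<1/2$. Put

$$X=\xi(B\cup(S\cap S')),\qquad Y=\xi(S\setminus S'),\qquad Y'=\xi(S'\setminus S),$$

and $\Psi(t)=\Pr(X>t)$. We claim that, for $t_0\in\{D-EY,\,D-EY'\}$ and all $t$,

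$$|\Psi(t)-\Psi(t_0)|\le8|t-t_0|. \tag{10}$$

If $X$ has standard deviation at least $1/2$, this follows from (F2).

Otherwise the demand of $U\setminus(S\cup S')$ has variance above $1/2$, and hence mean above $0.7$ by (F3). It follows from (1) that $t_0\ge EX+0.7$. If $X$ has a density $f$, then $f\ge f(x)/e$ on $[EX,x]$ by (F2), so $f(x)\le e/(x-EX)$ for $x>EX$. Thus $\Psi$ is 8-Lipschitz on $[EX+0.35,\infty)$, which is also true if $X$ is constant. For $t<EX+0.35$ the right-hand side of (10) exceeds one. This proves the claim.

Since $G(S)=E\Psi(D-Y)$, inequality (10) gives $|G(S)-\Psi(D-EY)|\le8\sigma(S\triangle S')$. The same holds for $S'$ and $Y'$. A third application of (10) compares $\Psi(D-EY)$ with $\Psi(D-EY')$. □

### 4.3 The algorithm

We assume that the values $F_1(S)$ are supplied by an oracle, that means and standard deviations are known, and that arithmetic has unit cost.

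Let $\varphi$ be the density of $\xi(R)$. Set $\kappa=0$ if $\xi(R)\le2D$ almost surely, that is, if at most one failure can occur. Otherwise set $\kappa=\sum_{l\ge2}\varphi(lD)/\varphi(D)$.

**Proposition 4.3.** *Let the demands be independent and log-concave and satisfy (1). For each fixed $\varepsilon\in(0,1]$, one can compute with $|R|^{O(1/\varepsilon^2)}$ operations and oracle calls a number $P_h^\varepsilon$ such that*

$$P_h^\varepsilon\le P_h^*\le(1+\varepsilon)(1+\kappa)P_h^\varepsilon.$$

*If $D\ge4\sigma(R)$, then $\kappa\le2^{1-D/(4\sigma(R))}$.*

*Proof.* We reformulate the problem of one block, solve it by dynamic programming, and then account for further failures.

*Reformulation.* For $J\subseteq A_k$ define

$$g_k(J)=\max\Big\{G(A_k\setminus J)-G(\emptyset)+G(U)-G(U\setminus J),\ \frac{\mu(J)}{60\sigma}\Big\},$$

$$\Gamma_k(J)=\sum_{i=1}^k\omega_i\,g_i(J\cap A_i).$$

In $\pi_T$, the customers of $A_k\setminus T$ come first and those of $T\cap A_k$ come last. For $J=T\cap A_k$, the first term in the maximum is thus the probability that the first failure occurs in $A_k$. Hence $\Gamma_u(T)\ge C_1(\pi_T)$ for every $T$, with equality for the set of Proposition 4.1. It follows that $\min\Gamma_u=\min C_1$. From now on $T$ denotes that set, and $T_k=T\cap A_k$.

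*Dynamic program.* We use the standard technique of trimming the state space (see Woeginger [19]). Let $\delta=\varepsilon/6720$. The *signature* of a non-empty set $J$ consists of the integer $\lfloor(u/\delta)\ln\mu(J)\rfloor$ and the set $\{i\in J:\mu_i>\delta^2\mu(J)\}$. The empty set has a signature of its own.

**Step 0** Set $\mathcal L_0=\{\emptyset\}$.

**Step 1** For $k=1,\dots,u$, form $J$ and $J+k$ for every $J\in\mathcal L_{k-1}$. For each signature, keep in $\mathcal L_k$ one of these sets with least $\Gamma_k$.

**Step 2** Return the least value of $\Gamma_u$ on $\mathcal L_u$, divided by $1+\varepsilon$.

The set in a signature has fewer than $1/\delta^2$ members. The integer takes $O(u^2\delta^{-1}\log(2u))$ values, because $\mu(J)$ is within a factor $u$ of the largest mean in $J$. This gives the running time.

*Accuracy.* We show by induction that $\mathcal L_k$ contains a set $J$ such that

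* (a) $e^{-k\delta/u}\mu(T_k)\le\mu(J)\le e^{k\delta/u}\mu(T_k)$;
* (b) $\mu_i\le2\delta^2\mu(T_k)$ for all $i\in J\triangle T_k$;
* (c) $\Gamma_k(J)\le(1+\varepsilon)\Gamma_k(T_k)$.

This is clear for $k=0$. Given the set for $k-1$, add $k$ to it exactly when $k\in T$. The resulting set $J$ satisfies (b), and it satisfies (a) with $k-1$ in the exponents. Therefore $|\mu(J)-\mu(T_k)|\le2\delta\mu(T_k)$. By (F3),

$$\sigma(J\triangle T_k)^2\le\sum_{i\in J\triangle T_k}\mu_i^2\le6\delta^2\mu(T_k)^2.$$

Two applications of Lemma 4.2 give

$$g_k(J)-g_k(T_k)\le\frac{16}{\sigma}(2+2\sqrt6)\,\delta\mu(T_k)\le\frac{112\,\delta\mu(T_k)}{\sigma}\le\varepsilon g_k(T_k).$$

Hence $J$ satisfies (c).

Let $J'$ be the retained set with the same signature as $J$. It satisfies (a) and (c). Every $i\in J\triangle J'$ has $\mu_i\le\delta^2\max\{\mu(J),\mu(J')\}\le2\delta^2\mu(T_k)$, so $J'$ also satisfies (b). This completes the induction.

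The returned value thus lies between $(\min C_1)/(1+\varepsilon)$ and $\min C_1$. Define $P_h^\varepsilon$ by summing these values over the blocks and taking the better orientation.

*Further failures.* Suppose that a second failure is possible. Then $\varphi(D)>0$. Since $\xi(S)+\hat\xi_i\preceq\xi(R)$, we have

$$f_{S,i}(lD)\le f_{S,i}(D)\,\varphi(lD)/\varphi(D).$$

By (3), $C_1(\pi)\le C(\pi)\le(1+\kappa)C_1(\pi)$ for every order. This proves the bounds on $P_h^*$.

To bound $\kappa$, write $m=\mu(R)$ and $s=\sigma(R)$. Any density with variance $s^2$ has supremum at least $1/(\sqrt{12}\,s)$, so $\varphi(m)\ge1/(10s)$ by (F2). If $\varphi(m+4s)\ge\varphi(m)/2$, the interval $[m,m+4s]$ would contribute at least $64s^2/60$ to the variance, which is impossible. For $D\ge4s$, log-concavity now gives $\varphi((l+1)D)\le\rho\,\varphi(lD)$ for all $l\ge1$, where $\rho=2^{-D/(4s)}\le1/2$. Hence $\kappa\le2\rho$. □

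## 5. Limits to further improvement

Section 5.1 shows that the constant $1/e$ is sharp, and Section 5.2 gives two hardness results for $P_h^*$. Section 5.3 considers a finer aggregation mechanism. All failure costs below can be realized by points on a half-line starting at the depot.

The first two sections share one construction. The partial route consists of a customer $a$ followed by a UVS $U$. Customer $a$ has demand $D-Z$, where $0\le Z\le D$, and $d_a=\max_{i\in U}d_i$. The demands in $U$ are constant, with $\mu(U)\le EZ$. Thus (1) holds, and at most one failure occurs.

In the forward orientation, a customer $i\in U$ preceded by a load $x$ from $U$ fails exactly when $x\le Z<x+\mu_i$. The reverse orientation costs $d_a\Pr(Z<\mu(U))$ and is never cheaper.

### 5.1 Sharpness of the sorted bound

**Proposition 5.1.** *For log-concave demands, (7) becomes false if $1/e$ is replaced by any larger constant. Moreover, $P_h^*/P_h$ is unbounded.*

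*Proof.* Let $Z$ be a unit exponential variable conditioned on $Z\le D$. Take $U=\{1,2\}$ with $\mu_1=\eta$, $\mu_2=EZ-\eta$, $d_1=1$ and $d_2=0$. Then

$$P_h=0,\qquad P_h^s=\Pr(Z<\eta),\qquad P_h^*=\Pr(\mu_2\le Z<\mu_2+\eta)=e^{-\mu_2}P_h^s.$$

As $D\to\infty$ and $\eta\to0$, we have $\mu_2\to1$. By continuity, both conclusions also hold with a small positive $d_2$. □

### 5.2 Hardness of the strongest bound

**Proposition 5.2.** *Consider partial routes with one UVS, at most one failure, explicitly given demand distributions, and $D\ge\mu(R)+\theta\sigma(R)$.*

1. *For each fixed $\theta\in[0,\sqrt3)$, computing $P_h^*$ is NP-hard for log-concave demands.*
2. *For each fixed $\theta\ge0$, approximating $P_h^*$ within a factor $2^{|R|}$ is NP-hard when one demand takes two values and all others are constant.*

*Proof.* We reduce from Partition. Given positive integers with sum $2K$, put in $U$ one customer for each integer, with that demand and failure cost $N>1$. Add a special customer with demand 1 and failure cost 1. If a load $x$ from $U$ precedes the special customer, the cost of recourse is

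$$N\Pr(Z<2K+1)-(N-1)\Pr(x\le Z<x+1). \tag{11}$$

The possible values of $x$ are exactly the subset sums of the given integers.

For the first claim, let $N=2$ and $D=r(2K+1)$, where $r$ is an integer. Give $Z$ a density proportional to $D^2-|z-K-\tfrac12|$ on $[0,D]$. This function is positive and concave, hence log-concave. Over the integers $0\le x\le2K$, expression (11) has the unique minimizer $x=K$. Its value there is a rational number computable in polynomial time, and $P_h^*$ equals it exactly when the Partition instance is solvable. As $r\to\infty$, we have $EZ/D\to1/2$ and $\sigma(R)/D\to1/\sqrt{12}$, uniformly in $K$. Thus $(D-\mu(R))/\sigma(R)\to\sqrt3$, and a constant $r$ depending on $\theta$ suffices.

For the second claim, let $N=2^{|R|}+1$ and $D=4K+2$. Let $Z=K$ with probability $\eta$, and $Z=D$ otherwise. Then $D-\mu(R)\ge(1/2-\eta)D$ and $\sigma(R)\le D\sqrt\eta$, so a small constant $\eta$ gives the required margin. By (11), $P_h^*=\eta$ if the Partition instance is solvable, and $P_h^*=N\eta$ otherwise. □

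In both constructions the probabilities $F_1(S)$ are computable in polynomial time, so the hardness does not come from the oracle. For log-concave demands, Propositions 3.3 and 5.2 give a sharp threshold. With spare capacity $\sqrt3\,\sigma(R)$ sorting is exact, whereas with any smaller constant the problem is NP-hard.

### 5.3 Chains inside an unstructured set

Both the $\alpha$-routes and the separation procedure of [7] may absorb chains into a UVS, and their order is then lost. One could instead require each absorbed chain to be traversed consecutively, in either direction, anywhere within the UVS. The next result shows that this makes exact optimization hard even for demands covered by Proposition 3.3.

**Proposition 5.3.** *Fix a rational filling coefficient $\bar f\in(0,1)$. Let the demands be independent unit exponential variables, with $|R|=\bar fD$. Suppose that one UVS contains disjoint chains of seven customers, each of which must be traversed consecutively. Finding a compatible route of least expected recourse is then strongly NP-hard.*

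*Proof.* We encode satisfiability as a choice of disjoint intervals, as is usual in interval scheduling (see Spieksma [17]). We then express the permitted intervals through the failure costs.

*Slots.* Satisfiability is NP-complete when each clause has at most three literals and each variable occurs at most three times (Tovey [18]). We may assume that every variable occurs with both signs.

Let $N$ be 21 times the number of variables. Put $D=rN$ and $n=\bar fD$, where $r$ is a large integer depending only on $\bar f$, chosen so that $n$ is an integer and $n\ge2N$. The partial route is a chain of $n-N$ customers followed by a UVS of $N$ customers. Positions are numbered from $0$ to $n-1$.

Assign to each variable its own 21 consecutive positions among the last $N$. Its occurrences of one sign, at most two, receive the *slots* 1–7 and 8–14 of this segment. Its single occurrence of the other sign receives the slot 5–11. The formula is satisfiable exactly when every clause can select one of its slots so that the selected slots are disjoint.

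The UVS contains one chain for each clause, and its other customers are free.

*Failure probabilities.* The expected number of failures at position $s$ is

$$p_s=\sum_{l\ge1}e^{-lD}\frac{(lD)^s}{s!}.$$

Let $\bar p_s$ be the term $l=1$. Both sequences increase for $s<n$. Writing $(s)_t=s(s-1)\cdots(s-t+1)$, we have

$$\bar p_{s-t}=\bar p_s\frac{(s)_t}{D^t},\qquad 0\le p_s-\bar p_s\le\bar p_s\sum_{l\ge2}(le^{1-l})^D\le3(2/e)^D\bar p_s. \tag{12}$$

*Failure costs.* Let $s_1,s_2,s_3$ be the last positions of the slots of a clause, with repetitions if it has fewer than three. Define integers $a_0,\dots,a_6$ by

$$H(s)=\prod_{j=1}^3(s-s_j)^2=\sum_{t=0}^6a_t\,(s)_t.$$

Customer $t$ of the corresponding chain, for $t=0,\dots,6$, has failure cost $22D^6+a_tD^t$. The first customer of the partial route has cost $22D^6+100ND^6$. All other customers have cost $22D^6$.

As $r\to\infty$, the last $N$ positions satisfy $s/D\to\bar f$, and $a_tD^{t-6}\to\binom6t(-\bar f)^{6-t}$. Both limits are uniform over all formulas. For large $r$ we thus have $|a_t|D^t\le21D^6$, so all costs are positive integers of polynomial magnitude.

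The common cost $22D^6$ contributes equally to all routes, and we ignore it. Since $p_0\le p_{n-1}/2$, a forward route costs at most $71ND^6p_{n-1}$, whereas a reversed route costs at least $79ND^6p_{n-1}$. Only forward routes therefore matter, and their costs differ only through the terms $a_tD^t$.

*Contribution of a chain.* First use $\bar p$ in place of $p$, and let a chain end at position $s$. If its customer $t$ occupies position $s-t$, it contributes $\bar p_sH(s)$ by (12). In the other direction it contributes $\bar p_s\tilde H(s)$, where

$$\tilde H(s)=\sum_{t=0}^6a_{6-t}D^{6-2t}(s)_t.$$

As $r\to\infty$, we have $\tilde H(s)/D^6\to(1-\bar f^2)^6>0$ uniformly. Hence $\tilde H(s)\ge1$ for large $r$.

Call a route *good* if every chain occupies one of its slots in the first direction. A good route exists exactly when the formula is satisfiable. The chains contribute zero on a good route, and at least $\bar p_{n-N}$ on any other route.

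Finally, $\bar p_{n-1}\le(2/\bar f)^N\bar p_{n-N}$. By (12), restoring $p$ changes the contribution of the chains by at most

$$63ND^6(2/e)^D(2/\bar f)^N\,\bar p_{n-N}.$$

Since $N=D/r$, this is less than $\bar p_{n-N}/2$ for large $r$. Therefore, whenever a good route exists, every optimal route is good. □

## 6. Conclusions

We have examined how far the aggregated recourse bound of a general partial route can be raised. For independent log-concave demands satisfying the expected capacity constraint, it can be arbitrarily weaker than the strongest bound. Sorting recovers at least a fraction $1/e$ of the difference, and all of it for the demand distributions used in [7]. When at most one failure can occur, the strongest bound can be approached to any fixed relative accuracy with polynomially many probability evaluations, although computing it exactly is NP-hard.

The sorted bound requires only two additional route evaluations. The approximation scheme has large constants and is of theoretical interest. We have not tested either within a branch-and-cut algorithm.

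Three questions remain open. The first is whether the factor $1+\kappa$ can be removed when repeated failures are possible. The second is whether a fully polynomial scheme exists. The third is whether the results extend to integer-valued log-concave demands.
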